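\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Nor}{\mathcal N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Detection Limits for Random Effects]{Detection Limits for Random Effects with Dense Fixed Effects and Clustered Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small a random effect can be detected when the fixed effects are high-dimensional and dense, and the covariates are themselves correlated within clusters. We work in the balanced Gaussian random-intercept model with $I$ clusters, $N$ observations, $p$ covariates and a bounded signal-to-noise ratio. The between-cluster covariance of the covariates is at most $\rho\le1$ times their within-cluster covariance. We determine the minimax detection boundary up to constants, for all sample sizes and dimensions, both when the within-cluster covariance is known and when it is arbitrary. For fixed $\rho>0$, uniformly consistent tests exist if and only if $p/N=o(I)$ in the first case and $p/(N-p)_+=o(I)$ in the second. If this covariance is unknown with eigenvalues in a fixed positive interval, the condition is that $(p/N)^K=o(I)$ for every $K$. For $p>N$ and arbitrary covariance we compute the maximin power exactly. It is attained without looking at the covariates, so no graph-based test, such as that of Chu and Bai, can improve on it.
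\end{abstract}
\maketitle

\section{Introduction}

Responses from one cluster can resemble each other for two reasons. The cluster may carry a random effect, or its members may have similar covariates. A test for a random effect has to separate the two. With few covariates this is done by regressing them out, and the same is possible with many covariates if the coefficients are sparse. Much less is known about dense coefficients.

Chu and Bai (2025) proposed a test for this setting that fits no model. It sums ranks of the responses over the within-cluster edges of a similarity graph on the covariates, and it is calibrated by permuting the cluster labels. This calibration needs exchangeable labels, which excludes covariates that are themselves clustered. Yet the heatmaps in their sorghum application, with 68 samples and 341 metabolites, show block structure in the covariates. They also leave the best choice of graph open. We therefore ask how much any procedure can achieve without sparsity once the covariates are allowed to cluster.

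We answer this question in the balanced Gaussian random-intercept model with a bounded signal-to-noise ratio. The lower bounds carry over to every larger model, and so they apply to model-free tests. Suppose that the covariates may have a fixed positive amount of clustering. With $I$ clusters, $N$ observations and $p$ covariates, there are three different thresholds.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Within-cluster covariance & A uniformly consistent test exists iff\\
\hline
known & $p/N=o(I)$\\
unknown, eigenvalues in $[1/L,1]$, $1<L<\infty$ & $(p/N)^K=o(I)$ for every $K$\\
arbitrary & $p/(N-p)_+=o(I)$\\
\hline
\end{tabular}
\end{center}
For the first and last rows we obtain the whole detection boundary, up to constants. For the last row with $p>N$ we obtain the exact maximin power. We also show that tests based only on least-squares residuals miss the boundary when $p/N$ approaches one from below, and that slight clustering of the covariates can remove all power from the Chu--Bai test on a nearest neighbor graph.

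Law and Ritov (2019) test for random effects in high dimensions under weak sparsity. Li, Cai and Li (2022) give minimax lower bounds for estimating variance components when the coefficients are sparse. The closest work on dense coefficients concerns the noise variance in regression with independent observations. Dicker (2014) estimates it when the design covariance is known and $p=o(N^2)$. Verzelen and Gassiat (2018) prove that this range is optimal and that it shrinks sharply when the covariance is unknown. Kong and Valiant (2018) determine the trade-off between accuracy and dimension for unknown covariance. These results do not settle the present problem, since a random effect can be easy to detect when the noise variance cannot be estimated. We know of no earlier detection boundary for dense coefficients and clustered covariates.

Several of our tools have precedents. Moment matching for lower bounds and polynomial approximation of the inverse covariance are used by Kong and Valiant (2018). Multiplying a residual by a raw response is the device of Kline, Saggio and S{\o}lvsten (2020). Gao and Wang (2022) compare two regressions through the left null space of the stacked design. The masking argument in Appendix A.3 is in the spirit of the impossibility results of Kong and Valiant (2018) for unrestricted covariances, and of Shah and Peters (2020) and Lundborg, Shah and Peters (2022) for conditional independence. The main technical step is the prior in Lemma \ref{lem:tilt}. It gives the design the same law under both hypotheses, keeps the responses conditionally Gaussian, and confines the matching error to terms that involve the $I$ cluster means.

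\subsection{Notation and assumptions}

There are $I\ge2$ clusters $C_1,\dots,C_I$, each of size $n\ge2$. Put $N=nI$ and $M=N-I$, so that $M\ge N/2\ge I$. For $i\in C_s$ we observe
\[
X_i=\mu_s+\tilde X_i\in\mathbb R^p,\qquad Y_i=X_i^T\beta+u_s+\varepsilon_i .
\]
The variables $\mu_s\sim\Nor(0,\Sigma_b)$, $\tilde X_i\sim\Nor(0,\Sigma_w)$, $u_s\sim\Nor(0,\tau^2)$ and $\varepsilon_i\sim\Nor(0,\sigma^2)$ are independent, and $\sigma^2>0$. We test $H_0:\tau^2=0$.

Let $S>0$, $\rho\in[0,1]$ and $L\in[1,\infty]$ be given. The parameter space $\Theta_L$ is defined by
\[
0\preceq\Sigma_b\preceq\rho\,\Sigma_w,\qquad \beta^T\Sigma_w\beta\le S\sigma^2,\qquad L^{-1}\Id\preceq\Sigma_w\preceq\Id .
\]
For $L=\infty$ the last condition is replaced by $\Sigma_w\succ0$. After whitening, $L=1$ is the case of known $\Sigma_w$. The labels are exchangeable under $H_0$ when $\rho=0$.

Fix $\alpha\in(0,1/2)$. Tests may be randomized and may depend on $(S,\rho,L)$. The \emph{detection boundary} $r_L$ is the infimum of the $r>0$ for which some test has level $\alpha$ over $\Theta_L$ and power at least $1-\alpha$ at every point of $\Theta_L$ with $\tau^2\ge r\sigma^2$.

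Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha$, on $S$, and on $L$ when it is finite. Constants $c_K$ and $C_K$ may also depend on $K$. All of them may change from line to line. \emph{With high probability} (w.h.p.) means with probability at least $1-\delta$, where $\delta$ can be made as small as needed in terms of $\alpha$ by changing the constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\section{Inference for Random Effects with Clustered Covariates}

\subsection{Within- and Between-cluster Samples}

Multiply the data by an orthogonal $N\times N$ matrix whose last $I$ rows are the normalized cluster indicators. This gives two independent regressions, with $M$ and $I$ rows:
\begin{equation}\label{eq:two}
\begin{aligned}
\Y_1&=\X_1\beta+\xi_1, & \xi_1&\sim\Nor(0,\sigma^2\Id),\\
\Y_2&=\X_2\beta+\xi_2, & \xi_2&\sim\Nor(0,\sigma^2(1+\theta)\Id).
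\end{aligned}
\end{equation}
Here $\theta=n\tau^2/\sigma^2$. The rows of $\X_1$ and $\X_2$ are independent centered Gaussian vectors with covariances $\Sigma_1=\Sigma_w$ and $\Sigma_2=\Sigma_w+n\Sigma_b$. Put
\[
\lambda=n\rho,\qquad h=1+\lambda,\qquad \theta_L=nr_L .
\]
The constraint on $\Sigma_b$ becomes $\Sigma_1\preceq\Sigma_2\preceq h\Sigma_1$. We write $\X$ and $\Y$ for the stacked data, $P_1$ and $P_2$ for the projections on the first $M$ and last $I$ coordinates, and $D=P_1+hP_2$.

\subsection{Test Statistics}

Four statistics give the upper bounds. The first is the one-way ANOVA ratio, which ignores the covariates:
\[
F=\frac{\|\Y_2\|^2/I}{\|\Y_1\|^2/M}.
\]

For $p\le M/2$, let $\hat\beta$ and $\hat\sigma^2$ be the least-squares estimator and the unbiased variance estimator from $(\X_1,\Y_1)$. With $B=\X_2(\X_1^T\X_1)^{-1}\X_2^T$, define
\[
T_1=\frac1I\left\{\|\Y_2-\X_2\hat\beta\|^2-\hat\sigma^2\tr(\Id+B)\right\}.
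\]

For $1\le d:=N-p\le N/4$, the vectors $w\in\mathbb R^M$ for which $\X_1^Tw$ lies in the row space of $\X_2$ form a subspace of dimension $d$, almost surely. Let the columns of $U$ be an orthonormal basis of it, and let $A$ be the $d\times I$ matrix with $U^T\X_1=A\X_2$. Define
\[
T_2=(A\Y_2-U^T\Y_1)^T\left(\frac{A\Y_2}{\|A\|_F^2}+\frac{U^T\Y_1}{d}\right).
\]
The first factor is free of $\beta$, which makes $T_2$ unbiased for $n\tau^2$. The second factor is deliberately not a residual; Section 4.2 shows why this matters.

Finally, for an integer $1\le K<M$, take disjoint subsamples $(\X_{(k)},\Y_{(k)})$, $0\le k\le K$, of $(\X_1,\Y_1)$, each of size $m=\lfloor M/(K+1)\rfloor$. Starting from $\hat\beta_0=0$, put
\[
\hat\beta_k=\hat\beta_{k-1}+\frac1m\X_{(k)}^T(\Y_{(k)}-\X_{(k)}\hat\beta_{k-1}),\qquad 1\le k\le K,
\]
and define
\[
T_3=\frac1I\Y_2^T(\Y_2-\X_2\hat\beta_K)-\frac1m\Y_{(0)}^T(\Y_{(0)}-\X_{(0)}\hat\beta_K).
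\]

\begin{lemma}\label{lem:upper}
In each of the following cases, $|T|\le v\sigma^2$ w.h.p.\ at every null point of $\Theta_L$, and $\theta_L\le Cv$.
\begin{enumerate}
\item[(a)] $T=T_1$, $L=\infty$, $p\le M/2$, and $v=C(1+\lambda p/N)/\sqrt I$.
\item[(b)] $T=T_2$, $L=\infty$, $1\le d=N-p\le N/4$, and $v=Ch\sqrt{N/(dI)}$.
\item[(c)] $T=T_3$, $L<\infty$, $K<M$, and
$v=C\lambda(1-1/L)^K+C_Kh\max(1,p/N)^{K/2}/\sqrt I$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A.2.

\section{Theoretical Results}

\subsection{Exact Power When $p>N$}

Let $q_\alpha$ be the upper $\alpha$ quantile of the $F_{I,M}$ distribution, and put
\[
\kappa_0=1+\frac{nS\rho}{1+S},\qquad \kappa_1=1+\frac{nr}{1+S}.
\]

\begin{theorem}\label{thm:exact}
Let $p>N$ and $r>0$. Among tests of level $\alpha$ over $\Theta_\infty$, the largest possible value of the infimum of the power over $\tau^2\ge r\sigma^2$ is
\[
\max\left\{\alpha,\ \PP\left(F_{I,M}>q_\alpha\kappa_0/\kappa_1\right)\right\}.
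\]
The value is the same if the infimum is restricted to alternatives with $\Sigma_b=0$. It equals $\alpha$ when $r\le S\rho$. When $r>S\rho$ it is attained by rejecting for $F>\kappa_0q_\alpha$.
\end{theorem}

The proof is in Appendix A.3. Thus for $p>N$ no choice of graph, distance or ranks improves the worst-case power of ANOVA. This holds even for $\rho=0$, where the permutation calibration is valid.

\subsection{Detection Boundary}

Define
\[
b=\frac1{\sqrt I}\left(\frac1n+\rho\,\frac{\min(p,N)}{N}\right).
\]

\begin{theorem}\label{thm:rate}
For all $n,I\ge2$, $p\ge1$ and $\rho\in[0,1]$,
\begin{align*}
r_1&\asymp\frac{\sqrt I}{N}+\min\left\{\rho,\ b\sqrt{\max(1,p/N)}\right\},\\
r_\infty&\asymp\frac{\sqrt I}{N}+\min\left\{\rho,\ b\sqrt{\frac{N}{(N-p)_+}}\right\}.
\end{align*}
The last minimum is read as $\rho$ when $p\ge N$.
\end{theorem}

The term $\sqrt I/N$ is the boundary in the absence of covariates. Ignoring the covariates adds $\rho$ to it, and adjusting for them adds the other entry of the minimum. The first formula shows that knowing $\Sigma_w$ improves the rate up to dimension $NI$ and no further.

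The masking construction behind Theorem \ref{thm:exact} uses very ill-conditioned covariances. The next result shows that the obstruction persists, in somewhat higher dimension, when the condition number is arbitrarily close to one.

\begin{theorem}\label{thm:cond}
Let $1<L<\infty$ and $p\ge N$. For every integer $K\ge1$,
\[
c_K\min\left\{\rho,\ b\,(p/N)^{K/2}\right\}\le r_L\le C\rho\,(1-1/L)^K+C_K\,b\,(p/N)^{K/2}.
\]
\end{theorem}

Both theorems are proved in Appendices A.4 and A.5.

\subsection{Consistency}

Consider a sequence of designs $(n,I,p)$ with $N\to\infty$. We say that \emph{uniformly consistent tests exist} if, for every fixed $r>0$, some tests have maximal type I error and maximal type II error over $\tau^2\ge r\sigma^2$ both tending to zero. Equivalently, $r_L\to0$ for every $\alpha$.

\begin{corollary}\label{cor:cons}
Fix $S>0$, $\rho\in(0,1]$ and $L$. Uniformly consistent tests exist over $\Theta_L$ if and only if
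\begin{enumerate}
\item $p/N=o(I)$, when $L=1$;
\item $(p/N)^K=o(I)$ for every $K\ge1$, when $1<L<\infty$;
\item $p<N$ eventually and $p/(N-p)=o(I)$, when $L=\infty$.
\end{enumerate}
\end{corollary}

The proof is in Appendix A.5. When $I\to\infty$, the third condition says that the residual degrees of freedom $N-p$ must be of larger order than the size of one cluster. Chu and Bai (2025) keep $I$ fixed. In that regime Theorem \ref{thm:rate} gives, for every $L$,
\begin{equation}\label{eq:fixedI}
r_L\asymp N^{-1}+\rho\min(1,p/N),
\end{equation}
with constants depending on $I$. For fixed $\rho>0$, uniform consistency then requires $p=o(N)$, even if $\Sigma_w$ is known.

\section{Consequences for Existing Tests}

\subsection{The Graph-based Test}

The statistic $\mathcal V_I$ of Chu and Bai (2025) is the sum of nonnegative ranks $R_i(j)$ over the edges $(i,j)$ of the similarity graph that join two members of one cluster. Their test rejects when $\mathcal V_I$ is small relative to its permutation distribution.

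\begin{proposition}\label{prop:graph}
Let $\Sigma_w=\Id$ and $\Sigma_b=\rho\,\Id$, and use the Euclidean $k$-nearest neighbor graph with $k<n$. With probability at least $1-N^2e^{-p\rho^2/128}$, the permutation $p$-value equals one and $\mathcal V_I$ is at least its permutation mean, whatever the responses are.
\end{proposition}

For example, take $p\ge N$ and $\rho=N^{-1/2}\log N$. Then $r_\infty\to0$ by Theorem \ref{thm:rate}, while the power of the graph test tends to zero however large $\tau^2$ is. Its consistency against fixed alternatives therefore does not extend uniformly to this setting.

\subsection{Residual-based Tests}

The classical $F$-test after adjustment for $\X$, and the likelihood ratio and score tests based on the restricted likelihood, are unchanged when a vector in the column space of $\X$ is added to $\Y$. We call such tests \emph{invariant}.

\begin{proposition}\label{prop:inv}
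Let $1\le d=N-p\le N/4$. If an invariant test has level $\alpha$ over $\Theta_1$ and power at least $1-\alpha$ over $\tau^2\ge r\sigma^2$, then
\[
r\ge c\left(\rho+\frac1n\right)\frac{N}{d\sqrt I}.
\]
\end{proposition}

This exceeds the rate of $T_2$ by a factor $\sqrt{N/d}$. For fixed $\rho>0$, invariant tests need $d\gg N/\sqrt I$ for consistency, whereas $d\gg N/I$ suffices. Invariance discards the bound on the signal-to-noise ratio, and $T_2$ uses it. Both propositions are proved in Appendix A.6.

\section{Conclusion}

Without sparsity, the detectability of a random intercept is governed by the clustering of the covariates and by what is known about their covariance. In the balanced Gaussian model we have found the detection boundary for known and for arbitrary within-cluster covariance, and the consistency threshold for the well-conditioned case between them. In that intermediate case Theorem \ref{thm:cond} does not give the exact rate. The tests in Section 2 serve to show that the lower bounds are sharp. They use the Gaussian model and the values of $\rho$ and $S$, and their constants have not been tuned for practice. Unbalanced designs and random slopes remain open.

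\appendix
\section{Proofs}

\subsection{Preliminaries}

We use four standard facts. In the first two, $G$ is an $a\times m$ matrix of independent standard normal variables.

\smallskip\noindent
(G1) For $\Sigma\succeq0$, w.h.p.
\[
\|G\Sigma G^T-(\tr\Sigma)\Id\|\le C(\sqrt a\,\|\Sigma\|_F+a\|\Sigma\|).
\]
This follows from the weighted chi-square bound of Laurent and Massart (2000, Lemma 1) and a $1/4$-net of the sphere. In particular, $\|G\|^2\le C(a+m)$ w.h.p. Direct calculation also gives
\[
\E\|G^TG-a\,\Id\|_F^2=am(m+1),\qquad \E\|G^TG\|_F^2=am(a+m+1).
\]

\smallskip\noindent
(G2) If $m\ge3a/2$, then $GG^T\succeq cm\,\Id$ w.h.p. Indeed, the least singular value is below $\sqrt m-\sqrt a-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The finitely many small sizes are covered because $G$ has full rank almost surely.

\smallskip\noindent
(G3) By Pinsker's inequality, for $B\succ0$ the total variation distance between $\Nor(\mu,B)$ and $\Nor(\mu',B')$ is at most
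\[
\|B^{-1/2}(\mu-\mu')\|+2\|B^{-1/2}(B'-B)B^{-1/2}\|_F .
\]

\smallskip\noindent
(G4) If $Q$ is a polynomial of degree at most two in Gaussian variables, then $\PP(|Q|\le t)\le C(t/\E|Q|)^{1/2}$, with an absolute constant (Carbery and Wright, 2001, Theorem 8).

\smallskip
The boundary $\theta_L$ is nondecreasing in $L$. It is also nondecreasing in $p$, since a test can append independent standard normal covariates.

For lower bounds we use two priors, one with $\theta=0$ and one with $\theta=\theta_0$. Suppose that each gives mass at least $1-\delta$ to $\Theta_L$, and that the two mixtures of the laws \eqref{eq:two} are at total variation distance less than $1-2\alpha-2\delta$. Then $\theta_L\ge\theta_0$. If some variables have the same law under both mixtures, it suffices to make the conditional distance given them small w.h.p.

\subsection{Proof of Lemma \ref{lem:upper}}

We first turn the null bound into a test. For fixed $(\X,\Y_1)$, each statistic is a quadratic polynomial in $\Y_2$ whose quadratic part has trace one. Let $\hat s^2=\|\Y_1\|^2/M$. Under either hypothesis, $c_0\sigma^2\le\hat s^2\le C_0\sigma^2$ w.h.p. Reject when $|T|>v\hat s^2/c_0$. The level is at most $2\delta$.

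Under an alternative, write $\Y_2=\Y_2^0+\sigma\sqrt\theta\,\zeta$. Here $(\X,\Y_1,\Y_2^0)$ follows a null law and $\zeta$ is an independent standard normal vector. Given the former, $T$ is a quadratic polynomial in $\zeta$ with mean $T^0+\sigma^2\theta$, where $T^0$ is the statistic computed from $\Y_2^0$. By (G4), the type II error is at most $2\delta+C\{v/(\theta-v)\}^{1/2}$ for $\theta>v$. Taking $\delta=\alpha/4$ gives $\theta_L\le Cv$.

It remains to prove the null bounds. We take $\sigma=1$. In (a) and (b) the statistic is unchanged by invertible linear maps of the covariates, so there we also take $\Sigma_1=\Id$.

\medskip\noindent\emph{Part (a).}
Given $\X$, the vector $\Y_2-\X_2\hat\beta$ is $\Nor(0,\Id+B)$ and is independent of $\hat\sigma^2$. Hence $T_1$ has conditional mean zero. Since $I\le2(M-p)$,
\[
\var(T_1\mid\X)=\frac2{I^2}\left\{\|\Id+B\|_F^2+\frac{(\tr(\Id+B))^2}{M-p}\right\}\le\frac6{I^2}\|\Id+B\|_F^2 .
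\]
By (G1) and (G2), w.h.p.\ $\|B\|\le Ch(I+p)/N$. This is at most $C(1+\lambda p/N)$, because $hI/N=1/n+\rho\le2$. Chebyshev's inequality completes the proof.

\medskip\noindent\emph{Part (b).}
Here $p\ge3N/4\ge3I/2$. Put $\Xi=\X_2\X_2^T$ and $\omega=\tr\Sigma_2\in[p,hp]$. We claim that w.h.p.
\begin{equation}\label{eq:Xi}
c\,\omega\,\Id\preceq\Xi\preceq C\omega\,\Id .
\end{equation}
By (G1), $\|\Xi-\omega\Id\|\le C(\sqrt{Ih\omega}+Ih)$. Also $Ih=I+\rho N\le2p\le2\omega$. This gives the upper bound, and it gives the lower bound if $\omega\ge C'Ih$ for a large constant $C'$. Otherwise $\omega\le2C'p$, and the lower bound follows from $\Sigma_2\succeq\Id$ and (G2).

Let $Q$ be the projection on the row space of $\X_2$. The columns of $U$ span the left null space of $\X_1(\Id-Q)$, so $U$ may be taken to be a function of that matrix. Given $\X_2$, that matrix is independent of $\X_1Q$. Therefore $H=U^T\X_1\X_2^T\Xi^{-1/2}$ is a $d\times I$ standard Gaussian matrix independent of $\X_2$, and $A=H\Xi^{-1/2}$.

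Put $a=\|A\|_F^2$ and $z=A\X_2\beta=U^T\X_1\beta$. We have $\E\|\X_2\beta\|^2\le IhS$. By \eqref{eq:Xi}, (G1) and Markov's inequality, w.h.p.
\[
\|A\|^2\le\frac{C(d+I)}{\omega}\le C,\qquad a\ge\frac{c\,dI}{\omega},\qquad \|z\|^2\le\frac{C\,dIh}{\omega}\le Cha .
\]
In particular $a\le Cd$. With $\xi=U^T\xi_1$,
\[
T_2=\Big(\frac1a+\frac1d\Big)z^T(A\xi_2-\xi)+\Big(\frac{\|A\xi_2\|^2}{a}-\frac{\|\xi\|^2}{d}\Big)+\Big(\frac1d-\frac1a\Big)\xi^TA\xi_2 .
\]
Given $\X$, the three terms have mean zero. On the event above their variances are at most $C\|z\|^2/a^2$, $C/a$ and $C/a$. Hence
\[
\var(T_2\mid\X)\le\frac{Ch}{a}\le\frac{Ch\omega}{dI}\le\frac{Ch^2N}{dI}.
\]

\medskip\noindent\emph{Part (c).}
Put $\Delta_k=\beta-\hat\beta_k$ and $\gamma=\max(1,p/N)$, and note that $\|\beta\|^2\le LS$. Given $\Delta_{k-1}=\Delta$, the vector $\Delta_k$ has mean $(\Id-\Sigma_1)\Delta$ and covariance
\[
\frac1m\left\{(1+\Delta^T\Sigma_1\Delta)\Sigma_1+\Sigma_1\Delta\Delta^T\Sigma_1\right\}\preceq\frac{2(1+\|\Delta\|^2)}m\,\Id .
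\]
With $g_k=1+\E\|\Delta_k\|^2$, it follows that
\[
g_k\le(1+2p/m)g_{k-1},\qquad \|\cov(\Delta_k)\|\le\|\cov(\Delta_{k-1})\|+2g_{k-1}/m .
\]
Thus $g_K\le C_K\gamma^K$ and $\|\cov(\Delta_K)\|\le C_K\gamma^K/N$. Moreover $\E\Delta_K=(\Id-\Sigma_1)^K\beta$.

Given $\Delta_K$, the statistic $T_3$ has mean $\beta^T(\Sigma_2-\Sigma_1)\Delta_K$. The variance of a product of two centered jointly Gaussian variables is at most twice the product of their variances, so the conditional variance is at most $C_Kh^2(1+\|\Delta_K\|^2)/I$. Since $\|\Sigma_2-\Sigma_1\|\le\lambda$,
\[
|\E T_3|\le LS\lambda(1-1/L)^K,\qquad \var(T_3)\le C_Kh^2\gamma^K/I .
\]
Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{The ANOVA test.} This part holds for every $p$. The statistic $F$ is distributed as $\kappa F_{I,M}$, where
\[
\kappa=\frac{\beta^T\Sigma_2\beta+\sigma^2(1+\theta)}{\beta^T\Sigma_1\beta+\sigma^2}.
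\]
On $\Theta_\infty$ we have $\kappa\le\kappa_0$ under $H_0$, and $\kappa\ge\kappa_1$ when $\tau^2\ge r\sigma^2$. So the ANOVA test has level $\alpha$ and the stated power. The constant test has power $\alpha$.

Since $\var(\log F_{I,M})\le C/I$, Chebyshev's inequality gives $q_\alpha/q_{1-\alpha}\le1+C/\sqrt I$. We record the consequence that, for every $p$,
\begin{equation}\label{eq:blind}
\theta_\infty\le C(\lambda+I^{-1/2}).
\end{equation}

\emph{Masking.} Let $p\ge2$ and $h_0,h'\in[1,h]$. Let $\X^\circ$ be an $N\times(p-1)$ matrix with independent $\Nor(0,P_1+h_0P_2)$ columns. Independently, let $V\sim\Nor(0,S\sigma^2(P_1+h'P_2))$. For $g\in\mathbb R^{p-1}$ put
\begin{equation}\label{eq:mask}
\X=(\X^\circ,\ \X^\circ g+V),\qquad \beta=(-g^T,1)^T .
\end{equation}
Then $\X\beta=V$. The constraints defining $\Theta_\infty$ hold for the design $(\X^\circ,V)$ with coefficient $(0,\dots,0,1)^T$, and they are preserved by invertible linear maps. So \eqref{eq:mask} belongs to $\Theta_\infty$ for every $g$.

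Give $g$ the prior $\Nor(0,R^2\Id)$, and let $\Pi$ be the projection on $\col(\X^\circ)^\perp$. Given $(\X^\circ,V,\Y)$, the last column of $\X$ is $\Nor(V,R^2\X^\circ\X^{\circ T})$. Since $V-\Pi V\in\col(\X^\circ)$, the total variation distance from this law to $\Nor(\Pi V,R^2\X^\circ\X^{\circ T})$ tends to zero as $R\to\infty$. By dominated convergence, up to an error $o(1)$ in total variation,
\begin{equation}\label{eq:masked}
(\X,\Y)\ \text{can be generated from}\ (\X^\circ,\Pi V,\Y)\ \text{and an independent}\ g .
\end{equation}

\emph{The bound on the power.} Let $p>N$, so that $\Pi=0$, and take $h_0=1$. By \eqref{eq:masked}, for each $R$ any test acts on these mixtures as a randomized test $\psi_R(\Y)$, up to $o(1)$. As the alternative take $h'=1$, $\theta=nr$ and $\sigma^2=1/(1+S)$. Then $\Sigma_b=0$ and $\Y\sim\Nor(0,P_1+\kappa_1P_2)$.

If $r\le S\rho$, the null with the same $\sigma$ and $h'=1+nr/S$ gives $\Y$ the same law. The worst-case power is therefore at most $\alpha$.

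If $r>S\rho$, take the null with $h'=h$ and $\sigma^2=x/(1+S)$, where $1<x<\kappa_1/\kappa_0$. Then $\Y\sim\Nor(0,xP_1+x\kappa_0P_2)$. The likelihood ratio for $\Y$ is an increasing function of
\[
\Big(\frac1{x\kappa_0}-\frac1{\kappa_1}\Big)\|\Y_2\|^2-\Big(1-\frac1x\Big)\|\Y_1\|^2 .
\]
As $x$ varies, the ratio of the two positive coefficients takes every value in $(0,\infty)$. Hence, for some $x$, the region $\{F>\kappa_0q_\alpha\}$ is a likelihood ratio region of size exactly $\alpha$. The tests $\psi_R$ have size at most $\alpha+o(1)$. By the Neyman--Pearson lemma their power is at most $\PP(F_{I,M}>q_\alpha\kappa_0/\kappa_1)+o(1)$. Let $R\to\infty$. \qed

\subsection{Three Lower Bounds}

Throughout this subsection $\sigma=1$.

\begin{lemma}\label{lem:basic}
For all $p$, $\theta_1\ge c\,nb=c\{1+\lambda\min(p,N)/N\}/\sqrt I$.
\end{lemma}

\begin{proof}
With $\beta=0$, (G3) bounds the distance between the hypotheses by $2\theta\sqrt I$. So $\theta_1\ge c/\sqrt I$. This suffices for $p\le2I$, since then $\lambda p/N\le2$. By monotonicity we may now assume $2I\le p\le N$.

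Under both hypotheses take $\Sigma_1=\Id$, $\Sigma_2=h\Id$ and $\beta\sim\Nor(0,\nu\Id/p)$, where $\nu=\delta S$. By Markov's inequality, $\|\beta\|^2\le S$ with probability at least $1-\delta$. Given $\X$, we have $\Y\sim\Nor(0,\Gamma+\theta P_2)$ with $\Gamma=\Id+\nu\X\X^T/p$. By (G3), the conditional distance is at most $2\theta\|(\Gamma^{-1})_{22}\|_F$, where the subscript denotes the lower right $I\times I$ block. The Schur complement formula, (G1) and (G2) give, w.h.p.,
\[
\{(\Gamma^{-1})_{22}\}^{-1}=\Id+\X_2\Big(\X_1^T\X_1+\frac p\nu\Id\Big)^{-1}\X_2^T\succeq\Big(1+\frac{c\,hp}{N}\Big)\Id .
\]
The distance is therefore small when $\theta$ is a small multiple of $(1+\lambda p/N)/\sqrt I$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $p\ge N$, $K\ge1$ and $1\le L<\infty$, with $K=1$ if $L=1$. Then
\[
\theta_L\ge c_K\min\{\lambda,\ h(p/N)^{K/2}/\sqrt I\}.
\]
\end{lemma}

\begin{proof}
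By Lemma \ref{lem:basic} we may assume that $\lambda>0$ and that $p/N$ exceeds a large constant depending on $K$. Put $J=K(K+1)$ and $Q=J/\delta$, and let $0<\eta\le\min\{1/4,\lambda/(8Q)\}$.

\smallskip\noindent\emph{Step 1: signed weights.}
Choose $K$ distinct points $a\in[1/2,1]$ with $1/a-1\le(L-1)/Q$. For $K=1$ take $a=1$. Solving two Vandermonde systems gives weights $x_a$ and $y_0,\dots,y_K$, not depending on $\eta$, such that
\[
\sum_ax_aa^k=\mathbf 1\{k=0\}\quad(0\le k<K),\qquad
\sum_{l=0}^Ky_l(l/K)^k=-\mathbf 1\{k=1\}\quad(0\le k\le K).
\]
Index the $J$ pairs $(a,l)$ by $j$, and put
\[
a_j=a,\qquad t_j=\eta l/K,\qquad w_j=x_ay_l,\qquad \Lambda_j=a_j\Id-t_jP_2 .
\]
Then $\frac14\Id\preceq\Lambda_j\preceq\Id$. The weights $w_j$ sum to zero and take both signs. We claim that, for every symmetric $N\times N$ matrix $\Phi$ with $\|\Phi\|\le1/2$,
\begin{equation}\label{eq:match}
\Big\|\sum_jw_j(\Lambda_j^{-1}-\Phi)^{-1}-\eta P_2\Big\|_F\le C_K\,\eta\sqrt I\,\|\Phi\|^K .
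\end{equation}

To see this, expand $(\Lambda_j^{-1}-\Phi)^{-1}=\sum_{m\ge0}\Lambda_j(\Phi\Lambda_j)^m$. The $m$th term is a homogeneous polynomial of degree $m+1$ in $(a_j,t_j)$ with matrix coefficients. The weights $w_j$ annihilate every monomial of degree at most $K$ except $t_j$, and $\sum_jw_jt_j=-\eta$. So the terms with $m<K$ contribute exactly $\eta P_2$.

For $m\ge K$ we may subtract $a_j^{m+1}\Phi^m$ from the $m$th term, because $\sum_ly_l=0$. Replacing the factors $\Lambda_j$ by $a_j\Id$ one at a time, and using $\|t_jP_2\|_F\le\eta\sqrt I$, gives
\[
\|\Lambda_j(\Phi\Lambda_j)^m-a_j^{m+1}\Phi^m\|_F\le(m+1)\eta\sqrt I\,\|\Phi\|^m .
\]
Summing over $m\ge K$ proves \eqref{eq:match}.

\smallskip\noindent\emph{Step 2: the priors.}
Write $E_j=\Lambda_j^{-1}-\Id=e_jP_1+e_j'P_2$. Then $0\le e_j\le(L-1)/Q$ and $0\le e_j'-e_j\le8\eta$. Draw $G\in\mathbb R^{N\times p}$ and $v_1,\dots,v_J\in\mathbb R^p$ jointly from the density proportional to
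\[
\exp\Big\{-\frac12\|G\|_F^2-\frac12\sum_j\big(p\|v_j\|^2+v_j^TG^TE_jGv_j\big)\Big\}.
\]
Both conditional laws are Gaussian. Given the $v_j$, the rows of $G$ are independent and centered. The first $M$ rows and the last $I$ rows have the respective precision matrices
\[
\Omega_1=\Id+\sum_je_jv_jv_j^T,\qquad \Omega_2=\Id+\sum_je_j'v_jv_j^T .
\]
Given $G$, the $v_j$ are independent with laws $\Nor(0,(p\,\Id+G^TE_jG)^{-1})$.

Under both hypotheses set $\X=D^{1/2}G$, so that $\Sigma_1=\Omega_1^{-1}$ and $\Sigma_2=h\Omega_2^{-1}$. With $\nu=S/(Q\sum_j|w_j|)$, take
\begin{align*}
\text{null:}&\quad \beta=\sum_{w_j>0}\sqrt{\nu w_j}\,v_j, &\theta&=0;\\
\text{alternative:}&\quad \beta=\sum_{w_j<0}\sqrt{\nu|w_j|}\,v_j, &\theta&=\nu\eta h .
\end{align*}
The parameters are functions of the $v_j$, so these are mixtures of the laws \eqref{eq:two}. The law of $\X$ is the same in both.

\smallskip\noindent\emph{Step 3: the constraints.}
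Since $\E(\|v_j\|^2\mid G)\le1$, we have $\sum_j\|v_j\|^2\le Q$ with probability at least $1-\delta$. On this event,
\[
\Id\preceq\Omega_1\preceq L\,\Id,\qquad \Omega_1\preceq\Omega_2\preceq\Omega_1+8\eta Q\,\Id\preceq h\Omega_1 .
\]
Hence $L^{-1}\Id\preceq\Sigma_1\preceq\Id$ and $\Sigma_1\preceq\Sigma_2\preceq h\Sigma_1$. By the Cauchy--Schwarz inequality, $\beta^T\Sigma_1\beta\le\|\beta\|^2\le S$. So the parameter lies in $\Theta_L$.

\smallskip\noindent\emph{Step 4: the distance.}
Put $W=GG^T/p$ and $\Phi=\Id-W^{-1}$. Given the $v_j$, the restriction of $G$ to the orthogonal complement of their span is a standard Gaussian $N\times(p-J)$ matrix. The remaining part has expected squared Frobenius norm at most $NJ$. By (G1) and Markov's inequality, $\|W-\Id\|\le C_K\sqrt{N/p}$ w.h.p. Since $p/N$ is large, on this event
\[
\|\Phi\|\le\min\{1/2,\ C_K\sqrt{N/p}\}.
\]
Given $G$, the vectors $Gv_j$ are independent centered Gaussian vectors with covariances
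\[
\Gamma_j=G(p\,\Id+G^TE_jG)^{-1}G^T=(W^{-1}+E_j)^{-1}=(\Lambda_j^{-1}-\Phi)^{-1}\succeq\tfrac29\Id .
\]
Thus $\Y$ is conditionally centered Gaussian. Its covariances under the null and the alternative are
\[
B_0=\Id+\nu D^{1/2}\sum_{w_j>0}w_j\Gamma_j\,D^{1/2},\qquad
B_1=\Id+\nu D^{1/2}\Big(\eta P_2+\sum_{w_j<0}|w_j|\Gamma_j\Big)D^{1/2}.
\]
We have $B_0\succeq c_KD$. By (G3) and \eqref{eq:match}, the conditional distance is at most $C_K\eta\sqrt I\,(N/p)^{K/2}$. It is small for
\[
\eta=c_K\min\{1,\ \lambda,\ (p/N)^{K/2}/\sqrt I\}.
\]
The lemma follows from $\theta=\nu\eta h$ and $h\min(1,\lambda)\ge\lambda$.
\end{proof}

\begin{lemma}\label{lem:mask}
If $1\le d:=N-p+1\le N/4$, then $\theta_\infty\ge c\min\{\lambda,\ h\sqrt{N/(dI)}\}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:mask} with $h_0=h$ and $h'=h-\theta/S$, where $\theta=0$ under the null and $0<\theta\le S\lambda$ under the alternative. The law of $(\X^\circ,\Y)$ does not depend on $\theta$. By \eqref{eq:masked}, it suffices to compare the conditional laws of $\Pi V$.

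Write $\X^\circ=D^{1/2}G$ with $G$ standard Gaussian. The space $\col(G)^\perp$ is a uniformly distributed subspace of dimension $d$. We can therefore represent it as $\col(H)$, where $H$ is a standard Gaussian $N\times d$ matrix and $(G,H)$ is independent of $(V,\Y)$. Then $\col(\X^\circ)^\perp=\col(D^{-1/2}H)$. Split $H$ and $V$ into their first $M$ and last $I$ rows. Given $(G,H)$, observing $\Pi V$ is equivalent to observing
\[
O=H_1^TV_1+h^{-1/2}H_2^TV_2 .
\]
Given $\Y$, the two blocks of $V$ are independent, with
\begin{align*}
V_1&\sim\Nor\Big(\frac{S}{1+S}\Y_1,\ \frac S{1+S}\Id\Big),\\
V_2&\sim\Nor\Big(\frac{Sh-\theta}{1+Sh}\Y_2,\ \frac{(Sh-\theta)(1+\theta)}{1+Sh}\Id\Big).
\end{align*}
Between the hypotheses, the mean coefficient of $V_2$ changes by $\theta/(1+Sh)$ and its variance by at most $\theta$. Since $M\ge2d$, (G2) shows that the conditional covariance of $O$ is at least $cN\,\Id$ w.h.p. By (G3), the distance given $(G,H,\Y)$ is then at most
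\[
C\theta\left(\frac{\|H_2^T\Y_2\|}{h^{3/2}\sqrt N}+\frac{\|H_2^TH_2\|_F}{hN}\right).
\]
Now $\E\|H_2^T\Y_2\|^2=dI(1+Sh)$ and $\E\|H_2^TH_2\|_F^2=dI(d+I+1)\le dIN$. So the distance is at most $C(\theta/h)\sqrt{dI/N}$ w.h.p., which proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:cond} and Corollary \ref{cor:cons}}

We work with $\theta_L=nr_L$. Note that $n\sqrt I/N=I^{-1/2}\le nb\le h/\sqrt I$, and that $nb\asymp h/\sqrt I$ when $p\ge N/4$.

\emph{Upper bounds in Theorem \ref{thm:rate}.} In view of \eqref{eq:blind}, it suffices to bound $\theta_L$ by a constant times $n$ times the second entry of the minimum. For $p\le M/2$, Lemma \ref{lem:upper}(a) does so for both values of $L$. Let $p>M/2$, so that $p\ge N/4$. For $L=1$, use Lemma \ref{lem:upper}(c) with $K=1$; the first term of $v$ vanishes. For $L=\infty$ and $p<N$, append covariates until the residual degrees of freedom equal $d=\min\{N-p,\lfloor N/4\rfloor\}$. Then $d\ge(N-p)/8$, and Lemma \ref{lem:upper}(b) applies.

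\emph{Lower bounds in Theorem \ref{thm:rate}.} Lemma \ref{lem:basic} supplies the term $\sqrt I/N$. It also settles $L=1$ when $p\le N$, and $L=\infty$ when $N-p\ge N/8$. For $L=1$ and $p>N$, use Lemma \ref{lem:tilt} with $K=1$. For $L=\infty$ and $0<N-p<N/8$, use Lemma \ref{lem:mask}, noting that $N-p+1\le2(N-p)\le N/4$. For $p=N$ that lemma applies with $d=1$ and gives $\theta_\infty\ge c\lambda$. Monotonicity extends this to $p>N$.

\emph{Theorem \ref{thm:cond}.} The lower bound is Lemma \ref{lem:tilt}. The upper bound is Lemma \ref{lem:upper}(c) if $K<M$. If $K\ge M$, then $I\le K$, and \eqref{eq:blind} gives $\theta_L\le C_Kh/\sqrt I$.

\emph{Corollary \ref{cor:cons}.} By passing to subsequences, we may assume that $I$ is constant or tends to infinity. If $I$ is constant, Theorem \ref{thm:rate} and $r_1\le r_L\le r_\infty$ give \eqref{eq:fixedI}. Each of the three conditions is then equivalent to $p=o(N)$.

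Let $I\to\infty$. Along any subsequence with $p\le N/2$, all three conditions hold and $r_\infty\to0$. For $p>N/2$ we have $b\asymp I^{-1/2}$, since $\rho$ is fixed. Parts (1) and (3) now follow from Theorem \ref{thm:rate}.

For part (2), suppose that the condition holds. Apply Theorem \ref{thm:cond} in dimension $\max(p,N)$. It gives $\limsup r_L\le C\rho(1-1/L)^K$ for every $K$, so $r_L\to0$. If the condition fails, then for some $K$ the ratio $(p/N)^K/I$ stays away from zero along a subsequence. On that subsequence $p\ge N$ eventually, and Theorem \ref{thm:cond} keeps $r_L$ away from zero. \qed

\subsection{Proofs of Propositions \ref{prop:graph} and \ref{prop:inv}}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
The variable $\|X_i-X_j\|^2/2$ is distributed as $\chi^2_p$ within a cluster and as $(1+\rho)\chi_p^2$ between clusters. For $0<t<1$ we have $\PP(|\chi_p^2/p-1|\ge t)\le2e^{-pt^2/8}$. Take $t=\rho/4$, and note that $(1+\rho)(1-\rho/4)\ge1+\rho/4$. A union bound shows that, with the stated probability, every within-cluster distance is smaller than every between-cluster distance.

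Since $k<n$, every edge then lies within a cluster. So $\mathcal V_I$ is the sum of the ranks over all edges, which is its largest possible value under any relabeling.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inv}]
Take $\Sigma_1=\Id$, $\Sigma_2=h\Id$ and $\beta=0$. As in Lemma \ref{lem:mask}, write $\col(\X)^\perp=\col(D^{-1/2}H)$, where $H$ is a standard Gaussian $N\times d$ matrix. Put $A_k=H_k^TH_k$ for $k=1,2$. Given $(\X,H)$, an invariant test is a function of $H^TD^{-1/2}\Y$. This vector is centered Gaussian with covariance $\sigma^2\{A_1+(1+\theta)A_2/h\}$.

Compare the alternative $\sigma^2=1$, $\theta=nr$ with the null $\sigma^2=1+x$, where $x=\theta I/(hM+I)$. The two covariances differ by $xA_1-(\theta-x)A_2/h$. This matrix has mean zero, and its expected squared Frobenius norm is
\[
d(d+1)\left\{x^2M+(\theta-x)^2I/h^2\right\}\le4\theta^2d^2I/h^2 .
\]
By (G2), $A_1\succeq cN\,\Id$ w.h.p. By (G3), the conditional distance is at most $C\theta d\sqrt I/(hN)$ w.h.p. Hence $nr\ge c\,hN/(d\sqrt I)$.
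\end{proof}

\begin{thebibliography}{99}

\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

\bibitem{CB} Chu, L. and Bai, Y. (2025). Graph-theoretic inference for random effects in high-dimensional studies. arXiv:2506.07946.

\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.

\bibitem{Di} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.

\bibitem{GW} Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. \emph{Ann. Statist.} 50. arXiv:2011.13624.

\bibitem{KSS} Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

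\bibitem{KV} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

\bibitem{LR} Law, M. and Ritov, Y. (2019). Estimating the random effect in big data mixed models. arXiv:1907.11958.

\bibitem{LCL} Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1907.06116.

\bibitem{LSP} Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. Ser. B} 84. arXiv:2101.07108.

\bibitem{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

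\bibitem{VG} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24. arXiv:1602.08006.

\end{thebibliography}

\end{document}
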